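\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prom}{Problem}
\newtheorem{asm}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fo}{\mathfrak{o}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\res}{\widehat{\mathfrak{g}}}
\newcommand{\sigp}{\sigma_{\mathrm{p}}}
\newcommand{\sigo}{\sigma_{\mathrm{o}}}
\newcommand{\oth}{\overline{\theta}}
\newcommand{\uth}{\underline{\theta}}

\begin{document}

\title{A Covariance Proof of the Sample Complexity Theorem for Social System Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
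Mao, Hovakimyan, Abdelzaher and Theodorou gave conditions under which least squares identifies an opinion model from one noisy trajectory with prescribed accuracy and confidence. We prove their theorem, with its hypotheses and constants unchanged, by computing one covariance. No concentration inequality or covering argument is needed. The computation shows that their conditional sub-Gaussian hypothesis forces both noise variances to vanish, so that the estimate is exact. The theorem is thus true, but it covers no system with random noise. We then ask what remains without that hypothesis. Replacing it by its unconditional version makes the theorem false. With a relation between constants that the original proof already imposes, however, the same bound holds whenever the system matrix has norm at most one and the observation noise is no stronger than the process noise. This second proof uses neither the Hanson--Wright inequality nor martingales.
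\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{stimating} the influence structure of a social network from recorded opinions is a problem of system identification, in which one usually has a single short record and imperfect measurements. Mao et al. in \cite{mao} studied this problem for an extension of the Friedkin--Johnsen model \cite{fj} with confirmation bias and novelty bias. They estimate the system matrix by least squares on all pairwise differences of the observations. Their main result \cite[Theorem~1]{mao} gives two conditions under which the error exceeds $\phi$ with probability at most $\delta$. A companion paper \cite{companion} treats general linear systems in the same way.

For exactly observed states, finite-time bounds for least squares were obtained by Simchowitz et al. in \cite{simchowitz} and by Sarkar and Rakhlin in \cite{sarkar}. Jedra and Proutiere in \cite{jedra} gave a short analysis in two parts. The Hanson--Wright inequality and a net control the Gram matrix, while the self-normalized martingale bound \cite{abbasi} and a second net control the noise term. Ziemann et al. in \cite{tutorial} survey these tools. Recently, Simpson et al. in \cite{simpson} used a vector-valued martingale bound that avoids the second net. The argument in \cite{mao}, the only earlier proof of its theorem that we know, follows \cite{jedra} and uses Adamczak's Hanson--Wright inequality for dependent coordinates \cite{adamczak}.

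For noisy observations, least squares is known to be biased \cite{soderstrom}. Zhang et al. in \cite{zhang} identify the bias for linear dynamics and give finite-sample bounds for estimators that remove it. The bound in \cite{mao} has no bias term, which raises the question of which hypothesis excludes the bias.

The answer is also a proof of the theorem. One hypothesis makes a differenced residual conditionally centered given its predecessor, so the two are uncorrelated. Direct expansion shows that their expected inner product is
\[
-n\sigp^2-\sigo^2\|\Id_n+\cA\|_{\mathrm F}^2,
\]
where $\cA$ is the $n\times n$ system matrix and $\sigp^2,\sigo^2$ are the process and observation noise variances. Both variances are therefore zero. In that case least squares is exact, as already noted in \cite[Remark~4]{companion}. To our knowledge, it has not been observed that the hypotheses force this case.

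We obtain three results.
\begin{itemize}
\item We prove \cite[Theorem~1]{mao} in full from the identity above (Theorem~\ref{main}). Appendices C and D contain the entire proof and use no auxiliary lemma. The proof is short because the hypotheses are degenerate. It does not simplify the results of \cite{simchowitz,sarkar,jedra}.
\item We prove a variant that admits random noise (Theorem~\ref{noisy}). It drops the degenerate hypothesis, fixes the relation between two constants, and needs only concentration of norms and one net.
\item We show that merely removing the conditioning from that hypothesis gives a false statement (Proposition~\ref{counter}).
\end{itemize}

Section II recalls the model. Section III treats the original theorem, and Section IV treats random noise. Section V works out two examples, and Section VI concludes.

\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\lambda_{\min}$ for the least eigenvalue. The symbols $\Id_n$, $\mathbf 1$, $\mathcal S^{n-1}$ and $\otimes$ denote the identity matrix, the all-ones vector, the unit sphere and the Kronecker product. Semicolons stack vectors, and $\operatorname{vec}$ stacks the columns of a matrix. A random sign is uniform on $\{-1,+1\}$.

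\subsection{Social Network Model}
In \cite{mao}, the information sources hold the opinion $\vartheta=-1$ during a first time window and $\vartheta=+1$ during a second. The opinions $x(t)\in[-1,1]^n$ of $n$ individuals start from a deterministic $x(1)$ and obey
\begin{align*}
x_i(t+1)&=\alpha_i(t)s_i+\textstyle\sum_j w_{ij}x_j(t)+\beta_i(t)\vartheta+\fp_i(t),\\
\beta_i(t)&=\epsilon_i(1+\vartheta x_i(t))+\eta_i(1-\vartheta\bar x_i(t)),\\
\alpha_i(t)&=1-\chi_i-w_i-\beta_i(t).
\end{align*}
Here $w_{ij}\ge0$ are influence weights, $w_i=\sum_jw_{ij}$, and $\bar x_i=\sum_jw_{ij}x_j/w_i$. The parameters $s_i\in[-1,1]$, $\epsilon_i\ge0$ and $\eta_i\ge0$ describe subconscious, confirmation and novelty bias. The process noise satisfies $|\fp_i(t)|<\chi_i$, and the resistance $\alpha_i$ is nonnegative for all opinions in $[-1,1]^n$.

With observation noise $\fo(t)$, each window is thus governed by an affine system
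\begin{subequations}\label{sys}
\begin{align}
x(t+1)&=\mathfrak a_\vartheta+\cA_\vartheta x(t)+\fp(t),\\
y(t)&=x(t)+\fo(t),
\end{align}
\end{subequations}
where $\mathfrak a_\vartheta$ is deterministic and
\[
[\cA_\vartheta]_{i,j}=w_{ij}+(1-\vartheta s_i)\big(\epsilon_i[\Id_n]_{i,j}-\eta_iw_{ij}/w_i\big).
\]

\begin{rem}\label{notminus}
The only property of this matrix that we need is $\cA_\vartheta\ne-\Id_n$. It follows from the Schur stability stated in \cite[Remark~5]{mao}. It can also be checked directly: $\alpha_i\ge0$ at $x=-\vartheta\mathbf 1$ gives $2\eta_i<1$, so $[\cA_\vartheta]_{i,i}\ge-2\eta_i>-1$.
\end{rem}

\subsection{Problem Formulation}
Fix either window $\{k,\ldots,p\}$ and omit the subscript $\vartheta$. An estimate $\widehat\cA$ is $(\phi,\delta)$--PAC if
\begin{equation}\label{pac}
\Pb[\|\widehat\cA-\cA\|>\phi]\le\delta.
\end{equation}
An undefined estimate counts as having infinite error.

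\begin{prom}
Derive \eqref{pac} from the hypotheses of \cite[Theorem~1]{mao} by elementary means.
\end{prom}
\begin{prom}
Obtain the same guarantee under hypotheses that random noise can satisfy.
\end{prom}

\section{Problem 1: Social System Estimation}
We recall the estimator and the hypotheses of \cite{mao}, and then state the covariance identity and the theorem.

\subsection{Data Processor}
Let $N=p-k$. Throughout, a \emph{pair} is an index $(g,j)$ with $k\le g<j\le p-1$. There are $L=N(N-1)/2$ pairs, which we order lexicographically. In the notation of \cite{mao}, $L=\mathfrak l_\vartheta/n$. We take $N\ge2$, since otherwise there are no data. Define
\begin{equation}\label{resid}
e(t)=\fp(t)+\fo(t+1)-\cA\fo(t),\quad \res_g^j=e(g)-e(j).
\end{equation}
By \eqref{sys}, every pair satisfies
\[
y(g+1)-y(j+1)=\cA\,(y(g)-y(j))+\res_g^j.
\]

\subsection{Model Estimation}
Let $X$, $Y$ and $U$ be the $n\times L$ matrices with columns $y(g)-y(j)$, $y(g+1)-y(j+1)$ and $\res_g^j$, respectively. Then $Y=\cA X+U$, and the least-squares estimate is
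\begin{equation}\label{est}
\widehat\cA=YX^\top(XX^\top)^{-1}=\cA+UX^\top(XX^\top)^{-1}.
\end{equation}
Set $\Gamma=\Ex[XX^\top]$ and $\Psi=\Gamma^{-1/2}$.

\subsection{Assumption}
The random vector $\theta$ contains, for each pair $(g,j)$, the difference $\fo(g)-\fo(j)$ and a separate copy of $[\fp(1);\ldots;\fp(j-1)]$. Let $\oth=[\theta;\mathbf 0]$. Solving \eqref{sys} gives
\begin{equation}\label{vec}
\operatorname{vec}X=\Pi(\oth+\uth)
\end{equation}
for the deterministic $\Pi$ and $\uth$ listed in Appendix A. For $\mathbf u\in\mathcal S^{n-1}$, put
\begin{align*}
\Upsilon&=\Id_L\otimes\Psi, & B_{\mathbf u}&=(\Id_L\otimes\mathbf u)^\top\Upsilon^\top\Pi,\\
b&=\|\Pi^\top\Upsilon\|^2, & \cC&=\Ex[\theta\theta^\top].
\end{align*}

\begin{definition}[\cite{ledoux,adamczak}]
A random vector $z$ has the convex concentration property with constant $\kappa$ if, for each convex $1$-Lipschitz function $\varphi$, the variable $\varphi(z)$ is integrable and
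\[
\Pb[|\varphi(z)-\Ex\varphi(z)|\ge t]\le2e^{-t^2/\kappa^2},\qquad t>0.
\]
\end{definition}

\begin{asm}[\cite{mao}]\label{as}
There are positive constants $\kappa,\gamma,\varrho_1,\varrho_2$ for which the following hold.
\begin{enumerate}
\item The sequences $\fp$ and $\fo$ are each i.i.d., with means $\mathbf 0$ and $\mu_{\mathrm o}\mathbf 1$ and covariances $\sigp^2\Id_n$ and $\sigo^2\Id_n$. They are uncorrelated with each other.
\item The vector $\oth$ satisfies Definition 1 with constant $\kappa$.
\item For each pair $(g,j)$ and coordinate $i$, the variable $[\res_g^j]_i$ is measurable with respect to $\mathcal F_g=\sigma([\res_s^j]_i,\ s\le g)$, and
\begin{equation}\label{subg}
\Ex\big[e^{\lambda[\res_{g+1}^{j+1}]_i}\,\big|\,\mathcal F_g\big]\le e^{\lambda^2\gamma^2/2},\qquad\lambda\in\mathbb R.
\end{equation}
\item For each $\mathbf u\in\mathcal S^{n-1}$, almost surely,
\[
\big|\|B_{\mathbf u}\oth\|^2\!+\!\|B_{\mathbf u}\uth\|^2\!-\!1\big|\ge\big|\varrho_1\!-\!\varrho_2\|B_{\mathbf u}(\oth\!+\!\uth)\|^2\big|.
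\]
\end{enumerate}
\end{asm}

\begin{rem}
We have made two conventions of \cite{mao} explicit. First, the absence of correlation between $\fp$ and $\fo$ is used there in (33) and in Appendix E. Second, item 3) is stated there in words, as conditional $\gamma$-sub-Gaussianity, and the accompanying formula lacks its right-hand side. In \eqref{subg} we supply the standard one from \cite{abbasi}, which \cite{mao} cites for this notion. The same right-hand side is printed in \cite[Assumption~1]{companion}. Our proof is unchanged if $\mathcal F_g$ is generated by all $i$ and $j$ together.
\end{rem}

\subsection{Sample Complexity}
The main step is the following proposition, proved in Appendix C.

\begin{prop}\label{cov}
Assumption \ref{as}-1) implies
\begin{equation}\label{identity}
\Ex\big[(\res_k^{k+1})^\top\res_{k+1}^{k+2}\big]=-n\sigp^2-\sigo^2\|\Id_n+\cA\|_{\mathrm F}^2.
\end{equation}
If Assumption \ref{as}-3) also holds, then $\sigp=\sigo=0$.
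\end{prop}

To state the theorem, abbreviate
\begin{align*}
\Lambda_1&=\ln\Big(\frac4\delta\Big(\frac2\varepsilon+1\Big)^n\Big),\\
\Lambda_2&=\ln\Big(\frac2\delta\Big(\frac2{\overline\varepsilon}+1\Big)^n\Big(\frac{2\varrho_1}{\varrho_1-\rho}\Big)^{n/2}\Big),
\end{align*}
where division by zero gives $+\infty$. In \cite{mao}, $\fc$ is an unspecified universal constant. Here it may be any positive number.

\begin{thm}[Theorem 1 of \cite{mao}]\label{main}
Let Assumption \ref{as} hold, and let $\varepsilon\in[0,\frac12)$, $\overline\varepsilon\in[0,1)$, $\rho\in(0,\varrho_1)$, $\delta\in(0,1)$ and $\phi>0$. Suppose that
\begin{align}
&\min\left\{\frac{(1-2\varepsilon)^2\rho^2}{Lb^2\|\cC\|},\ \frac{(1-2\varepsilon)\rho}{b}\right\}\ge\frac{\gamma^2}{2}\Lambda_1,\label{c1}\\
&\lambda_{\min}(\Gamma)\ge\frac{32\fc\kappa^2\varrho_2}{\phi^2(\varrho_1-\rho)}\Lambda_2>0.\label{c2}
\end{align}
Then the estimate \eqref{est} satisfies \eqref{pac}.
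\end{thm}

Appendix D proves the stronger conclusion that $\widehat\cA=\cA$ almost surely. It uses only items 1) and 3) and $\lambda_{\min}(\Gamma)>0$.

\begin{rem}
For $N\ge3$, Remark \ref{notminus} is not needed. Indeed, \eqref{identity} still forces $\sigp=0$. If $\cA=-\Id_n$, then $e(t)=\fo(t)+\fo(t+1)$, so $\Ex[(\res_k^{k+2})^\top\res_{k+1}^{k+3}]=n\sigo^2$. Item 3) for the pair $(k,k+2)$ makes this zero.
\end{rem}

\begin{rem}
Restricting item 3) to well-separated times would not rescue it. For $j\ge g+3$, expansion of \eqref{resid} gives $\Ex\big[[\res_g^j]_i[\res_{g+1}^{j+1}]_i\big]=-2\sigo^2[\cA]_{i,i}$. Random observation noise would still be excluded unless $\cA$ had zero diagonal.
\end{rem}

\section{Problem 2: Estimation under Random Noise}
By Proposition \ref{cov}, a result about random noise must give up item 3). The obvious attempt is to keep only its unconditional form,
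\begin{equation}\label{marg}
\Ex\big[e^{\lambda[\res_g^j]_i}\big]\le e^{\lambda^2\gamma^2/2}\quad\text{for all }\lambda,\ i\text{ and }g<j,
\end{equation}
which bounded noise satisfies for some $\gamma$. Section V-B shows that this attempt fails.

\begin{prop}\label{counter}
For every $\fc>0$, Theorem \ref{main} becomes false if Assumption \ref{as}-3) is replaced by \eqref{marg}.
\end{prop}

The proof in \cite[Appendix D]{mao} sets $\gamma=\sqrt{2\fc}\,\kappa$, a relation absent from the statement of the theorem. Making it a hypothesis leads to the next result, which is proved in Appendix E.

\begin{thm}\label{noisy}
Let items 1), 2) and 4) of Assumption \ref{as} hold, and let $\fc\ge25$. Suppose that \eqref{c1} and \eqref{c2} hold with $\gamma=\sqrt{2\fc}\,\kappa$ and with parameters in the ranges of Theorem \ref{main}. Then $\Pb[\|\widehat\cA-\cA\|>r\phi]\le\delta$, where
\[
r=\max\{1,\|\cA\|\}\cdot\max\big\{1,\ \sigo\sqrt{L/2}\,/\kappa\big\}.
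\]
If $\|\cA\|\le1$ and $\sigo\le\sigp$, then $r=1$ and \eqref{pac} holds.
\end{thm}

\begin{rem}
The case $r=1$ is close to the intended use in \cite{mao}, where Remark 5 assumes $\|\cA\|\le1$ and the experiments take $\sigo=\sigp$. No martingale is needed because $\theta$ contains $L$ copies of $\fp(1)$. This forces $\kappa^2\ge L\sigp^2/2$, so \eqref{c2} is strong enough to bound the error through $\|U\|$ alone, with no cancellation in $UX^\top$. For the same reason, Theorem \ref{noisy} does not assert that the error tends to zero as the window grows. Estimators with that property are analyzed in \cite{zhang}.
\end{rem}

\section{Analytical Validation}
Both examples use the first window, so $k=1$, and one individual with $w_{11}=\frac12$, $s_1=\epsilon_1=\eta_1=0$ and $\chi_1=\frac14$. Thus $\cA=\frac12$ and $\mathfrak a=0$. The noises $\fp(t)$ and $\fo(t)$ are independent random signs multiplied by $\sigp$ and $\sigo$. We fix $\varepsilon=\frac14$, $\overline\varepsilon=\frac12$, and any $\delta\in(0,1)$ and $\fc>0$.

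By Appendix A, $\Pi\Pi^\top$ is diagonal. Each block of $W$ has squared norm at most $2\sum_{i\ge0}4^{-i}=\frac83$, and each block of $\breve W$ has norm at most $1$. Hence $\|\Pi\|^2\le1+\frac{16}3+1<8$, and
\begin{equation}\label{bb}
b\le8/\Gamma.
\end{equation}

\subsection{A Noisy Instance of Theorem \ref{noisy}}
Take $N=2$, $x(1)=\frac12$ and $\sigp=\sigo=\sigma\in(0,\frac14)$. Then $X=\frac14+\xi$, where $\xi=\fo(1)-\fo(2)-\fp(1)$, and $\Gamma=\frac1{16}+3\sigma^2$. With $\varrho_1=\varrho_2=\sigma/2$, item 4) reads
\[
|\xi^2-3\sigma^2|\ge\tfrac\sigma2\,\big|\tfrac12\xi+\xi^2-3\sigma^2\big|.
\]
Since $|\xi|\in\{\sigma,3\sigma\}$, the left side is at least $2\sigma^2$ and the right side is at most $\frac32\sigma^2$. Item 2) holds with $\kappa=O(\sigma)$, because $\|\oth\|\le\sqrt5\,\sigma$.

Choose $\rho=\sigma/4$ and $\gamma=\sqrt{2\fc}\,\kappa$. We have $\|\cC\|=2\sigma^2$ and $b\le128$, so the left side of \eqref{c1} is at least a constant times $\sigma$. Its right side is $O(\sigma^2)$. Hence \eqref{c1} holds for small $\sigma$, and \eqref{c2} holds with $\phi=O(\sigma)$. Theorem \ref{noisy} thus has instances with both noises random, $r=1$, and arbitrarily small $\phi$.

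\subsection{The Counterexample of Proposition \ref{counter}}
Take $x(1)=0$, $\sigo=\frac12$ and $\sigp=\frac1{4N}$. Then $|x(t)|\le\frac1{2N}$ and $|y(t)|\le1$. Item 1) is clear. Since $\uth=\mathbf 0$, item 4) is an equality for $\varrho_1=\varrho_2=1$. The residuals are centered and lie in $[-2,2]$, so Hoeffding's lemma gives \eqref{marg} with $\gamma=2$.

By \eqref{normC}, $\|\cC\|=N/4$. Thus $\oth$ is the image of a vector of independent signs under a linear map of norm $\sqrt N/2$. Lemma \ref{tal} gives item 2) with $\kappa=K\sqrt N/2$.

Choose $\rho=\frac12$ and $\phi=\frac14$. We have $\Gamma\ge2L\sigo^2=L/2$, so $b\le16/L$ by \eqref{bb}. The left side of \eqref{c1} is then at least $L/(1024N)\to\infty$, while its right side is constant. In \eqref{c2}, the left side is at least $L/2$ and the required bound is $O(N)$. Both conditions therefore hold for large $N$.

On the other hand, expanding the pairwise differences gives least squares with an intercept (cf. \cite[Theorem~1]{companion}):
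\[
\widehat\cA=\frac{\langle y(t)y(t+1)\rangle-\langle y(t)\rangle\langle y(t+1)\rangle}{\langle y(t)^2\rangle-\langle y(t)\rangle^2},
\]
where $\langle\cdot\rangle$ averages over $t=1,\ldots,N$. Replacing $y$ by $\fo$ changes each average by $O(1/N)$. The sequences $\fo(t)$ and $\fo(t)\fo(t+1)$ each consist of bounded, centered, uncorrelated variables. By Chebyshev's inequality, the numerator tends to $0$ and the denominator to $\frac14$ in probability. Hence $\Pb[|\widehat\cA-\frac12|>\frac14]\to1$, which contradicts \eqref{pac} and proves Proposition \ref{counter}. The mechanism is the classical errors-in-variables bias \cite{soderstrom,zhang}.

\section{Conclusion}
The sample complexity theorem of \cite{mao} follows from one covariance identity, which shows that its hypotheses exclude random noise. Removing the conditioning from the responsible hypothesis makes the theorem false. Under the relation $\gamma=\sqrt{2\fc}\,\kappa$, that hypothesis can be dropped at the cost of an explicit factor $r$, which equals one if $\|\cA\|\le1$ and $\sigo\le\sigp$.

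We have not determined whether the factor $r$ is necessary in the remaining cases.

\appendices
\section*{Appendix A: Notations}
Let $\vartheta(t)$ be the opinion of the sources at time $t$. Put $\Phi_{j,t}=\cA_{\vartheta(j-1)}\cdots\cA_{\vartheta(t)}$ for $t<j$, $\Phi_{j,j}=\Id_n$, and $\Phi_{j,t}=0$ for $t>j$. Then
\[
x(j)=\Phi_{j,1}x(1)+\sum_{t=1}^{j-1}\Phi_{j,t+1}(\mathfrak a_{\vartheta(t)}+\fp(t)).
\]
The following four vectors and two block-diagonal matrices have one block for each pair $(g,j)$:
\begin{align*}
\mathbf o&:\ \fo(g)-\fo(j), & \mathbf p&:\ [\fp(1);\ldots;\fp(j-1)],\\
\mathbf x&:\ x(1), & \mathbf a&:\ [\mathfrak a_{\vartheta(1)};\ldots;\mathfrak a_{\vartheta(j-1)}],\\
\breve W&:\ \Phi_{g,1}-\Phi_{j,1}, & W&:\ [\Phi_{g,t+1}-\Phi_{j,t+1}]_{t=1}^{j-1}.
\end{align*}
Then \eqref{vec} holds with $\theta=[\mathbf o;\mathbf p]$, $\uth=[\mathbf 0;\mathbf a;\mathbf x]$ and $\Pi=[\Id_{nL},W,W,\breve W]$. The proof of Theorem \ref{main} does not involve $\Pi$. The proof of Theorem \ref{noisy} uses only the identity \eqref{vec}, which is (31) in \cite{mao}.

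For any $N$ reals, $\sum_{g<j}(z_g-z_j)^2=N\sum_tz_t^2-(\sum_tz_t)^2$, so the map to pairwise differences has norm $\sqrt N$. Each $\fp(t)$ occurs at most $L$ times in $\mathbf p$, and $\fp(1)$ occurs exactly $L$ times. Therefore
\begin{equation}\label{normC}
\|\cC\|=\max\{N\sigo^2,\ L\sigp^2\}.
\end{equation}

Equation (33) of \cite{mao} defines $\cC$ as we do, but evaluates its first block as $2\sigo^2\Id_{nL}$. This omits the correlation between pairs that share a time. Using that value would not affect our results: $\cC$ plays no role in the proof of Theorem \ref{main}, its norm is unchanged when $\sigo\le\sigp$, and a smaller norm only makes \eqref{c1} easier to satisfy in Section V-B. The exception is Theorem \ref{noisy} with $\sigo>\sigp$, where $\cC$ must be the actual covariance.

\section*{Appendix B: Auxiliary Lemmas}
These standard facts are used only for Problem 2.

\begin{lem}\label{norm}
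Under items 1) and 2) of Assumption \ref{as}, $\|\cC\|\le2\kappa^2$. Moreover, let $B$ be a deterministic matrix, $f=\|B\oth\|$ and $m=(\Ex f^2)^{1/2}$. Then for $s\ge2$,
\[
\Pb\big[|f-m|>2\kappa\|B\|\sqrt s\,\big]\le2e^{-s}.
\]
\end{lem}
\begin{IEEEproof}
As in \cite{adamczak}, integrating the tail bound shows that a convex $1$-Lipschitz function of $\oth$ has variance at most $2\kappa^2$. Since $\oth$ is centered, linear functions give the first claim. The function $f$ is convex and $\|B\|$-Lipschitz, so $0\le m-\Ex f\le(\operatorname{Var}f)^{1/2}\le\sqrt2\,\kappa\|B\|$. Also, $|f-\Ex f|\le\kappa\|B\|\sqrt s$ with probability at least $1-2e^{-s}$. Add the two bounds.
\end{IEEEproof}

\begin{lem}[Lemmas 5.2 and 5.4 of \cite{vershynin}]\label{net}
For $0<\varepsilon<\frac12$, there is a set $\mathcal N\subset\mathcal S^{n-1}$ of at most $(2/\varepsilon+1)^n$ points such that every symmetric $n\times n$ matrix $M$ satisfies
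\[
(1-2\varepsilon)\|M\|\le\max_{\mathbf u\in\mathcal N}|\mathbf u^\top M\mathbf u|.
\]
\end{lem}

\begin{lem}[\cite{talagrand}; see also \cite{ledoux}]\label{tal}
There is a universal constant $K$ such that every vector of independent random signs has the convex concentration property with constant $K$.
\end{lem}

\section*{Appendix C: Proof of Proposition \ref{cov}}
Write $\fp_t=\fp(k+t)$ and $\fo_t=\fo(k+t)-\mu_{\mathrm o}\mathbf 1$. The means cancel in the differences \eqref{resid}, so
\begin{align*}
\res_k^{k+1}&=\fp_0-\fp_1-\cA\fo_0+(\Id_n+\cA)\fo_1-\fo_2,\\
\res_{k+1}^{k+2}&=\fp_1-\fp_2-\cA\fo_1+(\Id_n+\cA)\fo_2-\fo_3.
\end{align*}
Only $\fp_1$, $\fo_1$ and $\fo_2$ occur in both lines. By item 1), the expected inner product is
\[
-n\sigp^2-\sigo^2\operatorname{tr}\big((\Id_n+\cA)^\top\cA\big)-\sigo^2\operatorname{tr}(\Id_n+\cA),
\]
which is \eqref{identity}.

Now assume item 3), and let $Z=[\res_{k+1}^{k+2}]_i$. Jensen's inequality and \eqref{subg} for the pair $(k,k+1)$ give $\lambda\Ex[Z\mid\mathcal F_k]\le\lambda^2\gamma^2/2$. Dividing by $\lambda$ and letting $\lambda\to0$ from both sides yields $\Ex[Z\mid\mathcal F_k]=0$. Since $[\res_k^{k+1}]_i$ is $\mathcal F_k$-measurable, $\Ex\big[[\res_k^{k+1}]_iZ\big]=0$. Summing over $i$ shows that \eqref{identity} is zero. As $\cA\ne-\Id_n$, we conclude that $\sigp=\sigo=0$. \hfill$\blacksquare$

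\section*{Appendix D: Proof of Theorem \ref{main}}
By Proposition \ref{cov}, $\fp(t)=\mathbf 0$ and $\fo(t)=\mu_{\mathrm o}\mathbf 1$ for all $t$, almost surely. Hence $U=0$ and $X$ is deterministic. Thus $XX^\top=\Gamma$, which is invertible by \eqref{c2}. Now \eqref{est} gives $\widehat\cA=\cA$ almost surely, and \eqref{pac} follows. \hfill$\blacksquare$

\section*{Appendix E: Proof of Theorem \ref{noisy}}
Conditions \eqref{c1} and \eqref{c2} force $\varepsilon,\overline\varepsilon>0$. By \eqref{est},
\begin{equation}\label{crude}
\|\widehat\cA-\cA\|^2\le\|U\|^2/\lambda_{\min}(XX^\top)
\end{equation}
whenever the denominator is positive. We bound the denominator and the numerator in turn.

\subsubsection*{\underline{Lower Bound on $\lambda_{\min}(XX^\top)$}}
Put $M=\varrho_2\Psi XX^\top\Psi-\varrho_1\Id_n$ and $\rho'=(1-2\varepsilon)\rho$. Fix $\mathbf u\in\mathcal S^{n-1}$, and let $f=\|B_{\mathbf u}\oth\|$ and $m^2=\Ex f^2$. By \eqref{vec}, $X^\top\Psi\mathbf u=B_{\mathbf u}(\oth+\uth)$. This vector has mean square norm $1$ and $\oth$ is centered, so $m^2+\|B_{\mathbf u}\uth\|^2=1$. Item 4) therefore says that
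\[
|\mathbf u^\top M\mathbf u|\le|f^2-m^2|.
\]

The matrix $B_{\mathbf u}$ has $L$ rows and $\|B_{\mathbf u}\|^2\le b$, so $m^2\le Lb\|\cC\|$. Let $\Delta=2\kappa\sqrt{b\Lambda_1}$. Since $\gamma^2/2\ge25\kappa^2$, the two parts of \eqref{c1} give
\[
m\Delta\le\tfrac25\rho',\qquad\Delta^2\le\tfrac4{25}\rho'.
\]
Apply Lemma \ref{norm} with $s=\Lambda_1>\ln20>2$. With probability at least $1-2e^{-\Lambda_1}$, we have $|f-m|\le\Delta$, and hence $|f^2-m^2|\le2m\Delta+\Delta^2\le\rho'$.

A union bound over the set in Lemma \ref{net} gives $\|M\|\le\rho$ with probability at least $1-\delta/2$. On this event, \eqref{c2} yields
\begin{equation}\label{low}
\lambda_{\min}(XX^\top)\ge\frac{\varrho_1-\rho}{\varrho_2}\lambda_{\min}(\Gamma)\ge\frac{800\kappa^2\Lambda_2}{\phi^2}.
\end{equation}

\subsubsection*{\underline{Upper Bound on $\|U\|$}}
Lemma \ref{norm} and \eqref{normC} imply
\begin{equation}\label{kap}
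L\sigp^2\le2\kappa^2.
\end{equation}
Write $U=V_1-V_2+V_3-\cA V_4$, where $V_1,\ldots,V_4$ have columns
\[
\fp(g),\quad\fp(j),\quad\fo(g+1)-\fo(j+1),\quad\fo(g)-\fo(j),
\]
respectively. Both $\operatorname{vec}V_1$ and $\operatorname{vec}V_4$ are subvectors of $\oth$. The same is true of $\operatorname{vec}V_2$ and $\operatorname{vec}V_3$ after shifting time back by one step, which preserves the law of each. Thus each $\|V_l\|_{\mathrm F}$ has the law of $\|B\oth\|$ for some coordinate projection $B$.

Put $r_0=\max\{1,\sigo\sqrt{L/2}/\kappa\}$. By \eqref{kap},
\[
\Ex\|V_l\|_{\mathrm F}^2\le nL\max\{\sigp^2,2\sigo^2\}\le4n\kappa^2r_0^2.
\]
Apply Lemma \ref{norm} to the four norms with $s=\ln(16/\delta)$. With probability at least $1-\delta/2$, each is at most $2\kappa r_0(\sqrt n+\sqrt s)$. Since $\Lambda_2\ge\ln(2/\delta)+n\ln4$, we have $n\le\Lambda_2$ and $s\le2\Lambda_2$. On this event,
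\begin{equation}\label{up}
\|U\|\le8(1+\sqrt2)\,\kappa r\sqrt{\Lambda_2}\le20\kappa r\sqrt{\Lambda_2}.
\end{equation}

With probability at least $1-\delta$, both \eqref{low} and \eqref{up} hold, and then \eqref{crude} gives $\|\widehat\cA-\cA\|\le r\phi$. Finally, if $\sigo\le\sigp$, then \eqref{kap} gives $r_0=1$, so $r=1$ when also $\|\cA\|\le1$. \hfill$\blacksquare$

\end{document}
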